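# Newton Stalls and Hessian Error: A Jump-Process Limit in Low-Cost Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small-ridge behavior of the full-step Newton method for nonlinear least squares with one output and any number $p\ge2$ of parameters. Near a nondegenerate set of exact fits, the logarithm of the residual follows a tent map. On the time scale $\log(1/\lambda)$, the iterates from a random start converge to an explicit Markov jump process on that set. Newton's method therefore needs at least order $\log(1/\lambda)$ steps to reach a fixed accuracy, on a neighborhood where Gauss–Newton contracts uniformly in the ridge weight $\lambda$. For a definite prediction Hessian, we find the limit law of the iteration count. Its mean has the model-independent leading constant $1/(1-\log2)$. The iterates meet an indefinite Hessian with frequency $0$, $1/2$, or $1$, according to the signature of the prediction Hessian.

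## 1 Introduction

Newton's method and Gauss–Newton differ by one residual-weighted curvature term. Rhee and Byun [1] showed that this term can be small at every global minimizer and still make the Hessian indefinite elsewhere in the same low-cost set. Their result concerns individual points. We ask how often an iteration that uses the exact Hessian visits such points, and what the visits cost.

Let $G:\mathbb R^p\to\mathbb R$ be real analytic, with $p\ge2$. For a label $Y$, center $d$, and weight $\lambda>0$, put
$$
Q(x)=\tfrac12(G(x)-Y)^2+\tfrac\lambda2\|x-d\|^2,\qquad L=\log(1/\lambda).
$$
Let $H=\nabla^2Q$ and $P=\nabla G\nabla G^T+\lambda I$. As in [1], the relative Hessian error is $\rho=\|P^{-1/2}(H-P)P^{-1/2}\|_2$. We compare the maps
$$
N_\lambda(x)=x-H^{-1}\nabla Q(x),\qquad \Gamma_\lambda(x)=x-P^{-1}\nabla Q(x).
$$

Near the exact fits, a Newton step moves appreciably only when the residual is $O(\lambda)$. The iteration has difficulty reaching this scale. A residual of size $\lambda^\alpha$, with $0<\alpha<1$ and $\alpha\ne1/2$, is followed by one of size $\lambda^{\min\{2\alpha,\,2-2\alpha\}}$. The exponent moves chaotically, and progress occurs only at its rare visits near $1$.

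1. **A jump-process limit.** Theorem 1 gives the limit of the Newton trajectory as $\lambda\to0$. It also gives the distribution of $\rho$ along the trajectory and the frequency of indefinite Hessians.

2. **The iteration count.** Theorem 2 gives a lower bound of order $L$ for random starts in a fixed neighborhood of any nondegenerate exact fit. When $D^2G$ is definite, the count is asymptotically $\zeta L$, where $\zeta$ is the lifetime of the jump process.

3. **A normal form.** Proposition 3 reduces one Newton step to three scalar coefficients. It also yields exceptional orbits that stall for order $\lambda^{-1/3}$ steps.

The two theorems come first, followed by the normal form and two examples. Appendices A–C contain the remaining proofs.

## 2 Exact fits and jump geometry

Write $r=G-Y$, $g=\nabla G$, $A=D^2G$, and $\Delta=x-d$. Then
$$
\nabla Q=rg+\lambda\Delta,\qquad H=gg^T+rA+\lambda I .
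$$
Where $g\ne0$, let $A_T$ be the compression of $A$ to $T=g^\perp$, and let $\Delta_T$ be the projection of $\Delta$ onto $T$. An exact fit is *nondegenerate* if $g\neq0$ and both $A$ and $A_T$ are invertible. These points form an analytic hypersurface $S$. On $S$, define
$$
a=\frac{3}{2\,g^TA^{-1}g},\qquad
b=-\frac{g^TA^{-1}\Delta}{g^TA^{-1}g},\qquad
c=\tfrac12\Delta_T^TA_T^{-1}\Delta_T .
$$
Here $g^TA^{-1}g=\|g\|^2\det A_T/\det A\ne0$. Put $S_*=\{y\in S:c(y)\ne0\}$. Near $S$ we use coordinates $(y,r)$, where $y$ is the nearest point of $S$.

Let $N_0$ be the Newton map without ridge. Let $\mathcal B$ consist of the points whose $N_0$-orbit is defined at every step and converges to a point of $S$. On $\mathcal B$, set
$$
\Pi(x)=\lim_k N_0^k(x),\qquad \beta(x)=-\lim_k2^{-k}\log|r(N_0^kx)| .
$$
Extend $\Pi$ by the identity on $S$. Lemma 5 shows that $\mathcal B\cup S$ is open and that both functions are analytic.

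For $y\in S_*$ and $w\in\mathbb R$, define
$$
\begin{gathered}
m(y,w)=ae^{2w}+b+ce^{-2w},\\
X(y,w)=y-(I+mA_T)^{-1}\Delta_T,\qquad F(y,w)=\Pi(X(y,w)).
\end{gathered}\tag{1}
$$
The pair $(y,w)$ is *admissible* if $I+mA_T$ is invertible, $X\in\mathcal B$, $F\in S_*$, and $\partial_w\beta(X)\ne0$. These are open conditions.

Take a Poisson process of points $(s,w)$ with unit intensity on $(0,\infty)\times\mathbb R$. We call $w$ the mark. The process $Z$ moves only by the jumps
$$
\boxed{Z_s=F(Z_{s-},w)}.
$$
Its *lifetime* $\zeta$ is the first time it meets an inadmissible pair or has left every compact subset of $S_*$. Lemma 6 shows that $Z$ is well defined and that $\zeta>0$ whenever $Z_0\in S_*$.

We allow two random starts $x_0$.

- **Fixed density.** The start has a density independent of $\lambda$, carried by $\mathcal B_*=\{x\in\mathcal B:\nabla\beta(x)\ne0,\ \Pi(x)\in S_*\}$. Then $Z_0$ has the law of $\Pi(x_0)$.
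- **Low-cost start.** The start is uniform on $\{Q\le\lambda R^2/2\}$, where $R>\operatorname{dist}(d,S)$ and every exact fit in $\overline B(d,R)$ is nondegenerate. Draw $(y,\xi)\in S\times\mathbb R$ with density proportional to $1/\|g(y)\|$ on $\{\|y-d\|^2+\xi^2\le R^2\}$. Put $Z_0=F(y,\log|\xi|)$ if this pair is admissible, and $\zeta=0$ otherwise.

## 3 The jump limit and the iteration count

Write $x_k=N_\lambda^k(x_0)$. The starting point is the only source of randomness in this sequence. For $y\in S$, put
$$
\iota(y)=\begin{cases}0,&A\text{ is definite},\\ 1/2,&A_T\text{ is definite and }A\text{ is not},\\ 1,&A_T\text{ is indefinite}.\end{cases}
$$

**Theorem 1 (Jump limit).** *Use either random start. Fix $0<\varepsilon<1$ and put $s_\varepsilon=(\min\{\zeta,1/\varepsilon\}-\varepsilon)_+$. For all sufficiently small $\lambda$, the start can be coupled with $Z$ so that, with probability at least $1-\varepsilon$, the following hold for the indices $0\le k<s_\varepsilon L$.*

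1. *The iterate $x_k$ exists and lies in $\mathcal B\cup S$. If $k\ge2$, then $\|\Pi(x_k)-Z_s\|\le\varepsilon$ for some $s<\zeta$ with $|s-k/L|\le\varepsilon$.*
2. *All but $\varepsilon L$ indices satisfy $\|x_k-\Pi(x_k)\|\le\varepsilon$.*
3. *For every $\alpha\in[0,1]$, the number of indices with $\rho(x_k)\le\lambda^{-\alpha}$ is within $\varepsilon L$ of $\alpha s_\varepsilon L$.*
4. *The number of indices with indefinite $H(x_k)$ is within $\varepsilon L$ of $L\int_0^{s_\varepsilon}\iota(Z_s)\,ds$.*

Thus $\log\rho/L$ is asymptotically uniform on $[0,1]$ along the trajectory. The accurate regime of [1] receives a vanishing fraction of these iterates. The proof is in Appendix B.

**Theorem 2 (Iteration count).** *Let $x_*\in S$. There is $\delta>0$ such that the following hold for every $d\in B(x_*,\delta)$ and every start with a fixed density on $B(x_*,\delta)$.*

1. *For every $\lambda>0$, the objective has a unique global minimizer $z_\lambda$, and*
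$$\|\Gamma_\lambda^k(x_0)-z_\lambda\|\le2^{-k}\|x_0-z_\lambda\|.$$
*As $\lambda\to0$, the minimizer tends to a point $z\in S$.*

2. *Let $\tau_\eta$ be the first $k$ with $\|x_k-z_\lambda\|\le\eta$, or $\infty$ if there is none. For every $\varepsilon>0$, there are $\eta,c_0>0$ such that*
$$\mathbb P(\tau_\eta\ge c_0L)\ge1-\varepsilon\quad\text{for all small }\lambda .$$

3. *Suppose that $A(x_*)$ is definite. Almost surely $0<\zeta<\infty$, and $Z_s\to z$ as $s\uparrow\zeta$. As $\lambda\to0$ and then $\eta\to0$,*
$$\tau_\eta/L\longrightarrow\zeta\quad\text{in law}.$$
*With $D=\|y-z\|$,*
$$
\boxed{\mathbb E[\zeta\mid Z_0=y]=\frac{1+o(1)}{(1-\log2)\log(1/D)}}\qquad(D\to0).\tag{2}
$$
*This part also holds for the low-cost start with $R\le\delta$.*

The proof is in Appendix C. The neighborhood does not depend on $\lambda$. The leading term of (2) depends on neither the dimension nor the prediction map.

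## 4 A normal form for one Newton step

Put $\mu=\lambda/r$. Although $H$ degenerates as $(r,\lambda)\to0$, the Newton step is regular in the variables $(r,\mu)$.

**Proposition 3 (Normal form).** *Near a compact subset of $S$, suppose $r\neq0$ and $|r|+|\mu|$ is small. Then $H$ is invertible and $N_\lambda$ has the form*
$$
y^+=y+O(|r|+|\mu|),\qquad
r^+=ar^2+br\mu+c\mu^2+O\big((|r|+|\mu|)^3\big).\tag{3}
$$
*The right sides are analytic in $(y,r,\mu)$, including at $r=\mu=0$. Moreover, as $\lambda\to0$,*
$$
N_\lambda^2\big(y,\pm\sqrt\lambda\,e^w\big)\longrightarrow X(y,w)\tag{4}
$$
*in $C^1$, locally on the set where $I+mA_T$ is invertible.*

*Proof.* Let $h$ be the step and define $\nu$ by $r\nu=r+g^Th$. The Newton equation becomes
$$
\begin{pmatrix}A+\mu I&g\\ g^T&-r\end{pmatrix}
\begin{pmatrix}h\\ \nu\end{pmatrix}=-\begin{pmatrix}\mu\Delta\\ r\end{pmatrix}.
$$
The matrix is invertible at $r=\mu=0$ because $A_T$ is. Hence $(h,\nu)$ is analytic. For $r\ne0$, the Schur complement of the corner entry is $H/r$, so $H$ is invertible.

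Put $\hat n=A^{-1}g/(g^TA^{-1}g)$. To first order,
$$
h=-r\hat n-\mu A_T^{-1}\Delta_T,\qquad \nu=\tfrac23ar+b\mu .
$$
The vector $\hat n$ is $A$-orthogonal to $T$, and $\hat n^TA\hat n=2a/3$. Substitution in $r^+=r\nu+\frac12h^TAh+O(\|h\|^3)$ proves (3).

If $r=\pm\sqrt\lambda e^w$, then (3) gives $(y^+,r^+/\lambda)\to(y,m(y,w))$ in $C^1$. At a point with $r=\lambda m$, put $\lambda\nu=r+g^Th$ instead. The Newton equation is then
$$
(I+mA)h+\nu g=-\Delta,\qquad g^Th-\lambda\nu=-\lambda m .
$$
At $\lambda=0$ this system is invertible, with $h=-(I+mA_T)^{-1}\Delta_T$. This proves (4). ∎

The first term in $r^+$ dominates when $|r|\gg\sqrt\lambda$. On $S_*$, the last term dominates when $|r|\ll\sqrt\lambda$. These are the two branches of the tent map. Its turning point $|r|\asymp\sqrt\lambda$ is the residual scale of the low-cost set. By (4), each visit to that scale produces a jump.

In the range of (3), the normal entry of $H$ is positive, and
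$$
\text{its Schur complement is }\ r\big(A_T+O(|r|+|\mu|)\big),\qquad \rho\asymp|r|/\lambda .\tag{5}
$$
The upper bound on $\rho$ uses $P\succeq\lambda I$. A tangent eigenvector of $A_T$ gives the lower bound.

The tent map fixes the exponent $2/3$. This gives much longer stalls from special starts.

**Proposition 4 (Slow orbits).** *Let $\bar y\in S_*$ and $\varepsilon>0$. There is $c_0>0$ such that, for all small $\lambda$, some Newton orbit stays within $\varepsilon$ of $\bar y$, with $|r|\asymp\lambda^{2/3}$, for $\lfloor c_0\lambda^{-1/3}\rfloor$ steps.*

The proof follows Lemma 7.

## 5 Two quadratic examples

**A sphere.** Take $G=\|x\|^2/2$, $Y=1/2$, and $\|d\|=1$. Let $\vartheta\in(0,\pi/2)$ be the angle between $y$ and $d$. Then $a=3/2$, $b=\cos\vartheta-1$, and $c=\frac12\sin^2\vartheta$. The map $N_0$ is radial, and $\Pi(x)=x/\|x\|$ outside the sphere. The jumps are
$$
\vartheta\longmapsto\vartheta-\arctan\frac{\sin\vartheta}{\cos\vartheta+\frac32e^{2w}+\frac12e^{-2w}\sin^2\vartheta}.
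$$
Here $\iota=0$. The stall comes from positive tangent curvature that greatly exceeds the ridge.

**A product.** Take $G=x^{(1)}x^{(2)}$, $Y=1$, and $d=0$. This is the scalar two-layer linear network with weight decay. At $y=(y_1,y_2)\in S$,
$$
a=\tfrac34,\qquad b=-\tfrac12\|y\|^2,\qquad c=-\tfrac14(y_1^2-y_2^2)^2 .
$$
Here $\iota=1/2$, so asymptotically half of the iterates covered by Theorem 1 have an indefinite Hessian. The variable $m$ ranges over $\mathbb R$ with intensity $dm/\big(2\sqrt{(m-b)^2-4ac}\big)$. Small jumps toward and away from the minimizer therefore have asymptotically equal intensity.

## 6 Related work and scope

Rhee and Byun [1] prove that accurate minimizers and indefinite points coexist, and make no claim about iterations. Local contraction of Gauss–Newton is classical [2]. Part 1 of Theorem 2 is included for comparison.

The bordered system in Proposition 3 is a rescaled form of Gould's system for penalty functions [3]. Wright [4] explains poor primal Newton steps for barrier functions. Decker and Kelley [5] study convergence domains at nearly singular roots, and Griewank and Osborne [6] find chaotic Newton behavior at irregular singularities. Rebjock and Boumal [7] analyze Newton-type methods near nonisolated minima. We know of no earlier limit process or logarithmic iteration law for Newton's method as a ridge or penalty weight vanishes.

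With $y$ frozen, (3) is a perturbation of the map $r\mapsto ar^2+c\lambda^2/r^2$, whose complex dynamics was studied by Devaney and Garijo [8]. Piecewise linear exponent maps for degenerating rational families appear in Kiwi [9, Section 2]. Canela, Garijo, and Roesch [10] find related singular perturbations in Chebyshev–Halley methods. The function $\beta$ is the usual Böttcher potential of a superattracting map.

Our use of expanding curves follows the standard-pair method of Dolgopyat [11]. Exponential hitting laws for expanding maps are well known [12], and we prove the case that we need. Jump limits for other deterministic systems appear in [13, 14]. In the present problem, the Newton step itself generates the fast variable, whose range grows with $L$.

The theorems concern full steps, exact arithmetic, one output, and a fixed parameter tolerance. They do not cover line searches or singular $D^2G$. For indefinite $D^2G$, we describe the iteration only before $\zeta$ and do not claim that it converges. Formula (2) concerns the mean of the limit law and does not assert convergence of $\mathbb E\tau_\eta/L$.

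## 7 Conclusion

Newton's method spends almost all of a logarithmically long phase where the exact Hessian differs greatly from the Gauss–Newton matrix. It advances by rare jumps with an explicit law. For definite prediction Hessians, this law determines the iteration count to leading order. Gauss–Newton has no such phase on the same neighborhood.

## Appendix A. Return to the exact fits and the limit process

### A.1 The return phase

**Lemma 5.** *The sets $\mathcal B$ and $\mathcal B\cup S$ are open, and $\Pi$ is analytic on the latter. The function $\beta$ is positive and analytic on $\mathcal B$, and $\beta+\log|r|$ extends analytically across $S$.*

*Let $\mathcal D\subset\mathcal B$ be compact, and let $n$ be the largest integer with $2^n\max_{\mathcal D}\beta\le L/8$. As $\lambda\to0$, we have $\max_{k\le n}\|N_\lambda^k-N_0^k\|\to0$ uniformly on $\mathcal D$. Also*
$$
N_\lambda^n\to\Pi,\qquad -2^{-n}\log|r\circ N_\lambda^n|\to\beta
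$$
*uniformly on $\mathcal D$, together with first derivatives.*

*Proof.* Put $\omega=\lambda/r^2$, so that $\mu=r\omega$. For small $r$ and $\omega$, (3) reads
$$
r^+=r^2\mathsf a(y,r,\omega),\qquad y^+=y+O(|r|),
$$
where $\mathsf a$ is analytic and $\mathsf a(y,0,0)=a(y)$. Complexify near a point of $S$, and choose the sign that makes $\pm a$ positive there. Then $\log(\pm\mathsf a)$ is holomorphic and bounded by some $C$.

If $|r_0|$ is small, then $|r_{j+1}|\le|r_j|/2$ and the orbit stays in the chart, as long as $\omega_j$ stays small. Up to sign,
$$
r_k=(r_0e^{\phi_k})^{2^k},\qquad \phi_k=\sum_{j<k}2^{-j-1}\log\big(\pm\mathsf a(y_j,r_j,\omega_j)\big).
$$
For $\lambda=0$, take $\omega=0$. The holomorphic functions $y_k$ and $\phi_k$ then converge uniformly, also across $r_0=0$. This proves the first assertions near $S$. The identities $\Pi\circ N_0=\Pi$ and $\beta\circ N_0=2\beta$ extend them to $\mathcal B$.

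For $\lambda>0$, first consider $x\in\mathcal D$ with small residual. On a fixed complex neighborhood of $x$, we have $\log(1/|r_0|)+C\le2\beta(x)$. Induction gives $|r_j|\ge\lambda^{1/4}$ and $|\omega_j|\le\sqrt\lambda$ for $j\le n$. Each term of the series for $y_n$ and $\phi_n$ tends to its value at $\lambda=0$, and the tails are uniformly geometric. This gives uniform convergence. Cauchy's estimate gives convergence of the derivatives.

A general point of $\mathcal D$ reaches this case after a fixed number of steps, along which $N_\lambda\to N_0$ in $C^1$. Compactness completes the proof. ∎

### A.2 Small jumps and stability

**Lemma 6.** *On a compact subset of $S_*$, every pair with sufficiently large $|w|$ is admissible. For these pairs, $F(y,w)-y$ and its first derivatives are $O(e^{-2|w|})$. The process $Z$ exists uniquely, and $\zeta>0$ when $Z_0\in S_*$.*

*Fix a realization and $s_1<\zeta$. Let $w_1,\dots,w_J$ be the successive marks with $|w|\le K$ up to time $s_1$. Suppose*
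$$
\|\bar y_0-Z_0\|\le\kappa,\qquad \bar y_j=F(\hat y_j,\hat w_j),\qquad
\|\hat y_j-\bar y_{j-1}\|+|\hat w_j-w_j|\le\kappa .
$$
*Put $\mathcal E=(J+1)\kappa+\sum_{s\le s_1,\,|w|>K}e^{-2|w|}$. Almost surely there is a finite $C_Z$, independent of $K$ and $\kappa$, such that $C_Z\mathcal E\le1$ implies*
$$\|\bar y_j-Z_s\|\le C_Z\mathcal E$$
*for $s\le s_1$ between the $j$th retained mark and the next.*

*Proof.* Put $\mu=1/m$. Then $X=y-\mu(A_T+\mu I)^{-1}\Delta_T$ is analytic at $\mu=0$, and $r(X)=\mu^2(c+O(\mu))$. By Lemma 5, $X\in\mathcal B$ for small $\mu\ne0$. Both $F$ and $\beta(X)+2\log|\mu|$ are analytic in $(y,\mu)$, and $F=y$ at $\mu=0$. For large $|w|$, the function $\mu$ and its first derivatives are $O(e^{-2|w|})$, and $\partial_w\mu\ne0$. This proves admissibility and the estimate.

The sum of $e^{-2|w|}$ over a bounded time interval is almost surely finite, and it tends to zero with the length of the interval. Picard iteration in local coordinates therefore constructs $Z$ between the isolated large marks.

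Along the path up to $s_1$, all but finitely many jump maps have Lipschitz constant $1+O(e^{-2|w|})$. The others are Lipschitz near the pairs at which they are used. The product of these constants is finite. The perturbations and omitted jumps have total size $O(\mathcal E)$, so the discrete Gronwall inequality gives the last claim. ∎

## Appendix B. Stalls and the jump limit

Fix a compact set $\mathcal K\subset S_*$ and a base point $\bar y\in\mathcal K$. In B.1 and B.2, constants $C$ depend only on $\mathcal K$ and the fixed data. With $\bar a=a(\bar y)$ and $\bar c=c(\bar y)$, put
$$
\begin{gathered}
t=-\log|\bar ar|,\qquad \ell=L-\tfrac12\log|\bar a^3\bar c|,\qquad \Lambda(t)=\min\{2t,2\ell-2t\},\\
\psi^0(t)=e^{-t}+e^{t-\ell},\qquad \psi(t)=\psi^0(t)+e^{-|2t-\ell|}.
\end{gathered}
$$
Then $|r|\asymp e^{-t}$, $|\mu|\asymp e^{t-\ell}$, and $|\mu/r|\asymp e^{2t-\ell}$.

Suppose that $\psi(t)$ and $\|y-\bar y\|$ are small. For $t<\ell/2$, the quotient $r^+/r^2$ is analytic in $(y,r,\mu/r)$ and close to $\bar a$. For $t>\ell/2$, the quotient $r^+/\mu^2$ is analytic in $(y,\mu,r/\mu)$ and close to $\bar c$. Hence
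$$
\begin{gathered}
t^+=\Lambda(t)+\mathcal R(y,t),\\
|\mathcal R|\le C(\psi+\|y-\bar y\|),\qquad|\partial_t\mathcal R|\le C\psi,\qquad\|\partial_y\mathcal R\|\le C .
\end{gathered}\tag{6}
$$
Also $y^+-y$ and its first derivatives in $(y,t)$ are $O(\psi^0)$. The sign of $r^+$ is that of $\bar a$ on the left branch and that of $\bar c$ on the right branch.

### B.1 Shadowing the tent map

A *graph* is a $C^1$ curve $t\mapsto(y(t),\pm e^{-t}/|\bar a|)$ with one fixed sign. Its *slope* is $\sup\|y'\|$. It is *$\kappa$-flat* if its slope and $\sup\|y-\bar y\|$ are at most $\kappa$.

**Lemma 7.** *There are $C_1,\kappa_0>0$ with the following property. Let $V_0,\dots,V_n$ be compact intervals, possibly points, with $\Lambda(V_k)=V_{k+1}$. Put $\psi_k=\max_{V_k}\psi$ and assume $\sum_{k<n}\psi_k\le\kappa\le\kappa_0$. Let $V_k^+$ be the closed $C_1\kappa$-neighborhood of $V_k$.*

*Every $\kappa$-flat graph $\gamma_0$ over $V_0^+$ generates $C_1\kappa$-flat graphs $\gamma_k$ over $V_k^+$, with $\gamma_{k+1}\subset N_\lambda(\gamma_k)$. The maps $t_k\mapsto t_{k+1}$ are monotone. The slopes $\sigma_k$ and the total derivative satisfy*
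$$
\sigma_{k+1}\le\tfrac23\sigma_k+C\max_{V_k}\psi^0,\qquad |dt_n/dt_0|\le2^ne^{C\kappa}.\tag{7}
$$

*Proof.* Require $C_1\kappa_0\le1/3$. Since $\psi(t+s)\le e^{2|s|}\psi(t)$, we have $\psi\le2\psi_k$ on $V_k^+$. The same comparison holds for $\psi^0$. In particular, $V_k^+$ lies in one branch for $k<n$.

Suppose that $\gamma_0,\dots,\gamma_k$ have been constructed. Summing the changes in $y$ gives $\|y-\bar y\|\le C\kappa$ on $\gamma_k$. By (6), along this graph,
$$
|\mathcal R|\le C\kappa,\qquad |dt^+/dt|=2+O(\psi_k+\sigma_k),\qquad
\|dy^+/dt\|\le\sigma_k+C\max_{V_k}\psi^0 .
$$
For small $\kappa_0$, the image is a graph and obeys the slope recursion. That recursion gives $\sum_j\sigma_j\le C\kappa$.

None of these constants depends on $C_1$, so we may choose $C_1$ larger than all of them. The interval $\Lambda(V_k^+)$ is the $2C_1\kappa$-neighborhood of $V_{k+1}$. Since $|\mathcal R|\le C_1\kappa$, the image graph covers $V_{k+1}^+$. This closes the induction. Multiplying the derivative estimates completes (7). ∎

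*Proof of Proposition 4.* Take $V_k=\{2\ell/3\}$ and the graph $y\equiv\bar y$. Then $\psi_k=O(\lambda^{1/3})$. Apply Lemma 7 with a small fixed $\kappa$ and $n=\lfloor c_0\lambda^{-1/3}\rfloor$. ∎

### B.2 The law of one stall

Put $w=\log(|r|/\sqrt\lambda)$, and let $V$ be the $t$-interval on which $|w|\le K$. It has length $2K$. For large $K$, its center is within $K/2$ of $\ell/2$. From now on, $\kappa=e^{-K/2}$.

**Lemma 8.** *Fix a sufficiently large $K$ and any $\theta>0$, and let $\lambda$ be sufficiently small. Start with $t_0$ uniform on a $\kappa$-flat graph over an interval $\mathcal I\subset[K,\ell-K]$ of length at least $\theta\ell$. This law is a mixture of an exceptional law of weight at most $C\kappa$ and laws $\mathbb P_i$ of weights $q_i$. There are integers $n_i$ with the following properties.*

(a) *Under $\mathbb P_i$, we have $\|y_k-\bar y\|+|r_k|+|\mu_k|\le C\kappa$ for $k\le n_i$, and $\psi(t_k)\le C\kappa$ for $k<n_i$.*

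(b) *Under $\mathbb P_i$, the point $x_{n_i}$ lies on one graph over $V$, with $w$ uniform on $[-K,K]$. The slope of this graph tends to zero with $\lambda$, uniformly in all choices.*

(c) $\sup_{s\ge0}\big|\sum_{n_i\le sL}q_i-(1-e^{-2Ks})\big|\le C\kappa$.

(d) *Under $\mathbb P_i$, for all $n\le n_i$ and $\alpha\in[0,1]$,*
$$\big|\#\{k<n:t_k\le\alpha\ell\}-\alpha n\big|\le C\kappa L .$$

*Proof.* Let $u_0$ be uniform on $\mathcal I$, let $u_k=\Lambda^k(u_0)$, and let $\tau$ be the time of the first visit to $V$.

**The hitting time.** Let $\mathfrak m$ be normalized Lebesgue measure on $[0,\ell]$. For an interval $E$ and a Borel set $E'$,
$$
|\mathfrak m(E\cap\Lambda^{-j}E')-\mathfrak m(E)\mathfrak m(E')|\le2^{1-j}\mathfrak m(E'),\tag{8}
$$
because $E$ consists of full branches of $\Lambda^j$ and at most two partial branches.

We have $\Lambda V\subset[\ell-CK,\ell]$ and $\Lambda^2V\subset[0,CK]$. Successive visits to $V$ are therefore at least $j_0=\log_2(\ell/K)-C$ steps apart. By repeated use of (8), the probability of visits at $k_1<\dots<k_i$ is
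$$
\big(1+O(2^{-k_1}/\theta)\big)\frac{2K}\ell\prod_{j<i}\Big(\frac{2K}\ell+O(2^{-(k_{j+1}-k_j)})\Big).
$$
Sum over $k_i\le sL$, with all gaps at least $j_0$. Since $j_0\to\infty$ and $j_0=o(L)$, the sum tends to $(2Ks)^i/i!$. By the method of factorial moments, the number of visits is asymptotically Poisson. Thus $\tau/L$ tends to the exponential law of rate $2K$, uniformly in $\bar y$ and $\mathcal I$.

**Good tent orbits.** By (8), the densities of $u_k$ for $k\le\ell$ sum to at most $2$ when $\lambda$ is small. Before $\tau$, the orbit stays in $[K,\ell-K]\setminus V$. The integral of $\psi$ over this set is $O(e^{-K})$.

By Markov's inequality, a union bound, and the hitting law, the following hold outside probability $C\kappa$:
$$
\begin{gathered}
\sqrt\ell\le\tau\le\ell,\qquad \sum_{k<\tau}\psi(u_k)\le\kappa/3,\\
\min_{k<\tau}\operatorname{dist}(u_k,V)>2C_1\kappa,\qquad \operatorname{dist}(u_0,\partial\mathcal I)>3K .
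\end{gathered}
$$
The tent map is ergodic, and $u_0/\ell$ has density at most $1/\theta$. By Birkhoff's theorem, we may also require the bound in (d) for $(u_k)$, for all $n\le\ell$. Call such an orbit *good*.

**Full branches.** Pull $V$ back along a good orbit. This gives intervals $V_k\ni u_k$ of length $2K2^{k-\tau}$, with $V_\tau=V$. Put $j=\tau-k$.

If $1\le j\le\frac12\log_2\ell$, then $V_k$ contains an odd multiple of $2^{-j-1}\ell$. Its distance from $\{0,\ell/2,\ell\}$ is therefore at least $\sqrt\ell/2-2K$. For larger $j$, its length is at most $2K/\sqrt\ell$. For small $\lambda$, these two facts give
$$
\sum_{k<\tau}\psi_k\le\kappa,\qquad V_0^+\subset\mathcal I,\qquad V_k^+\cap V=\varnothing\quad(k<\tau).
$$
Index the distinct chains of intervals by $i$, and let $n_i$ be the corresponding value of $\tau$. All points of $V_0^{(i)}$ have this hitting time and the same sequence of branches. These intervals are thus disjoint, and they cover all good starts.

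**Transfer to Newton orbits.** Lemma 7 gives an interval $\mathcal I_i\subset\mathcal I$ that is carried in $n_i$ steps onto a graph over $V$. A Newton orbit from $\mathcal I_i$ first enters $V$ at time $n_i$ and follows the branches of chain $i$. Hence the $\mathcal I_i$ are disjoint.

Let $\mathbb P_i$ be the pullback of the uniform law on $V$. By (7), the initial law restricted to $\mathcal I_i$ dominates $q_i\mathbb P_i$, where
$$q_i=e^{-C\kappa}|V_0^{(i)}|/|\mathcal I|.$$
This proves the mixture statement and (c). Lemma 7 gives (a). Its slope recursion over the last $\lfloor\frac12\log_2\ell\rfloor$ steps gives (b). Finally, $|t_k-u_k|\le2K+1=o(\ell)$ for a good orbit of the same chain, which gives (d). ∎

### B.3 Proof of Theorem 1

We choose compact sets first, then $K$, then a cell length, and finally $\lambda$.

**Localization.** There is nothing to prove when $s_\varepsilon=0$. Otherwise put $s_1=s_\varepsilon+\varepsilon/2<\zeta$. By Lemma 6, we can fix a compact set $\mathcal K\subset S_*$ and a closed set $\mathcal C\subset\mathcal K\times\mathbb R$ of admissible pairs, with $F(\mathcal C)\subset\mathcal K$, such that the following holds outside probability $\varepsilon/4$. A neighborhood of fixed radius of $Z_0$ lies in $\mathcal K$, and a neighborhood of fixed radius of each pair met up to $s_1$ lies in $\mathcal C$.

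**From a short curve to a stall.** A *seed* with base point $\bar y\in\mathcal K$ is a curve whose parameter is uniform on an interval of fixed length. It must be $o(1)$-close in $C^1$ to a curve $\bar x$ in a fixed compact subset of $\mathcal B$, with two properties. First, $\|\Pi\circ\bar x-\bar y\|\le\kappa/2$. Second, $(\beta\circ\bar x)'$ is bounded away from zero and is constant up to a factor $1+\kappa$.

By Lemma 5, after $O(\log L)$ steps a seed becomes a $\kappa$-flat graph with slope $O(1/L)$. Its $t$-interval lies in $[K,\ell-K]$ and has length at least $\theta\ell$, with $\theta$ independent of $\lambda$. The law of $t$ dominates $1-C\kappa$ times the uniform law. Thus Lemma 8 applies, with a further exceptional weight $O(\kappa)$. During the return and the stall, $\Pi(x_k)$ stays within $C\kappa$ of $\bar y$.

**From a stall to a short curve.** Divide $[-K,K]$ into equal cells of length at most $\kappa$. Reveal the mixture index $i$ and the cell containing the final value of $w$. The cell is uniform and independent of $i$, and $w$ remains uniform within it.

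Let $\hat w$ be the midpoint of the cell, and let $\hat y$ be the $y$-coordinate of the final graph there. Suppose $(\hat y,\hat w)\in\mathcal C$. By (4) and Lemma 8(b), two further steps give a curve that is $o(1)$-close in $C^1$ to $X(\hat y,\cdot)$. Since $\mathcal C\cap\{|w|\le K\}$ is compact, one sufficiently small cell length makes every such curve a seed with base point $F(\hat y,\hat w)$. The intermediate iterate is $o(1)$-close to $\hat y$.

We repeat this cycle. We stop the construction if an exceptional component is drawn or if $(\hat y,\hat w)\notin\mathcal C$.

**The first seed.** Up to weight $\kappa$, a fixed density on $\mathcal B_*$ can be replaced by a finite mixture of uniform laws on small closed cubes in $\mathcal B_*$. Slice each cube in a direction in which the derivative of $\beta$ does not vanish. The slices whose base points lie in $\mathcal K$ are seeds.

For the low-cost start, the volume element in coordinates $(y,r)$ is $(\|g(y)\|^{-1}+O(r))\,dy\,dr$. Hence $(y,r/\sqrt\lambda)$ converges in total variation to the pair $(y,\xi)$ of Section 2. Approximate its density on the admissible set in the same way, slice in the $w$-direction, and apply (4).

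In both cases, draw $Z_0$ using an independent copy of the parameter on the selected slice. Then $Z_0$ is within $\kappa$ of the first base point.

**Coupling.** Condition on everything revealed before a cycle. By Lemma 8(c) and quantile coupling, we can draw an exponential variable of rate $2K$ that is within $\sqrt\kappa$ of $n_i/L$, except with conditional probability $O(\sqrt\kappa)$. Using independent randomness, also draw a mark uniformly from the revealed cell.

Each resulting pair has the same conditional law, namely an exponential time and an independent uniform mark. Continue independently if the construction has stopped. These pairs form a unit Poisson process on $(0,\infty)\times[-K,K]$, independent of $Z_0$. Add independent Poisson points with $|w|>K$, and let the result drive $Z$.

**Accumulated errors.** With probability tending to one as $K\to\infty$, there are $O(K)$ cycles before time $1/\varepsilon$. Their total exceptional probability is $O(K\sqrt\kappa)$. Their total time error is $O(K\sqrt\kappa+K\log L/L)$.

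The base points satisfy the hypotheses of Lemma 6 with error $C\kappa$ per cycle. The corresponding $\mathcal E$ tends to zero in probability as $K\to\infty$. Inductively, the base points stay close to $Z$ and the pairs $(\hat y,\hat w)$ stay in $\mathcal C$ up to time $s_1$. This proves part 1.

Only $O(K\log L)$ indices lie outside the stalls, so Lemma 8(a) proves part 2. By (5), $\rho\asymp e^{\ell-t}$ during a stall. Summing Lemma 8(d) over the cycles proves part 3.

For part 4, (5) shows that $H$ is indefinite during a stall exactly when $rA_T$ is not positive definite. This always holds if $A_T$ is indefinite. Otherwise change the signs of $G$ and $Y$ if needed, so that $A_T\succ0$. Then $\bar c>0$, and $\bar a>0$ exactly when $A\succ0$. By the sign rule after (6), the residual is negative after left-branch steps if $A$ is indefinite, and after no steps if $A\succ0$. By Lemma 8(d), left-branch steps have frequency $1/2$. Since $\iota$ is locally constant, part 4 follows. ∎

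## Appendix C. Iteration counts

We prove Theorem 2. All constants are uniform for $d$ near $x_*$.

**Gauss–Newton contraction.** Solving the linearized problem gives
$$
\Gamma_\lambda(x)=d+\frac{g^T\Delta-r}{\|g\|^2+\lambda}\,g .
$$
This formula also makes sense at $\lambda=0$. For $x,d\in\overline B(x_*,R_0)$, the numerator and its gradient $A\Delta$ are $O(R_0)$. A small fixed $R_0$ therefore makes $\Gamma_\lambda$ Lipschitz with constant $1/2$ on this ball, for every $\lambda\ge0$. Also $\|\Gamma_\lambda(x_*)-x_*\|\le\delta$. If $2\delta\le R_0$, the map preserves the ball and has a unique fixed point $z_\lambda$ there.

For $\lambda>0$, a global minimizer exists by coercivity. It has $Q\le Q(x_*)$, so it lies within $\delta$ of $d$ and equals $z_\lambda$. The fixed point is continuous at $\lambda=0$, and $r(z_\lambda)^2\le\lambda\delta^2$. Its limit $z$ therefore lies in $S$, and $z-d=-m_*g(z)$ with $m_*=O(\delta)$. This proves part 1.

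**The lower bound.** For $y\in S$ near $z$, put $D=\|y-z\|$, and let $v$ be the tangential part of $y-z$ at $y$. Expanding $g(z)$ about $y$ gives
$$
y-z=v+O(D^2),\qquad \Delta_T=(I+m_*A_T)v+O(D^2).\tag{9}
$$
Thus $c(z)=0$, and $c$ has a nonsingular Hessian at $z$ along $S$. By analyticity, its zero set has measure zero in a connected patch around $x_*$.

By Lemma 5, $\Pi$ is a submersion near $x_*$, and $\partial_r\beta\ne0$ at nearby points off $S$. Hence $\mathcal B_*$ has full measure in $B(x_*,\delta)$, and Theorem 1 applies. Almost surely $Z_0\ne z$ and $\zeta>0$, so $Z$ stays away from $z$ for a positive time. On the other hand,
$$
\|x_k-z_\lambda\|\le\eta\quad\Longrightarrow\quad\|\Pi(x_k)-z\|\le C\eta+o(1).\tag{10}
$$
Part 1 of Theorem 1 now gives part 2.

**Monotonicity in the definite case.** We may assume $A(x_*)\succ0$. Work on $U=\{y\in S:0<D\le C_0\delta\}$, with $C_0$ large enough to contain the initial points. On $U$, we have $a\asymp1$, $c\asymp D^2$, and $b=m_*+O(D)$. Therefore
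$$
m-m_*=ae^{2w}+ce^{-2w}+O(D),\qquad m\ge-C\delta .\tag{11}
$$
For small $\delta$, the matrix $M=I+mA_T$ satisfies $M\succeq\frac9{10}I$, and all its eigenvalues are comparable to $1+|m|$.

The step $h=-M^{-1}\Delta_T$ has norm comparable to $D/(1+|m|)$, and $r(X)\asymp\|h\|^2$. Hence $X\in\mathcal B$ for every $w$, and $F=y+h+O(\|h\|^2)$. By (9), $y-z=-Mh+O(\delta D)$. Since $D\|h\|\asymp h^TMh$,
$$
\|F-z\|^2-D^2=-2h^TMh+\|h\|^2+O(\delta D\|h\|)\le-\tfrac12h^TMh<0 .
$$
Thus every jump decreases $D$.

For fixed $y\in U$, the functions $\|F-z\|^2$ and $\beta(X)$ are analytic in $w\in\mathbb R$. They tend to $D^2$ and $\infty$, respectively, as $|w|\to\infty$. All but countably many marks are therefore admissible. Almost surely $Z$ meets no inadmissible pair, and the pair defining a low-cost start is admissible. Consequently, $\zeta<\infty$ implies $Z_s\to z$ as $s\uparrow\zeta$.

**The mean lifetime.** Put $\ell_D=\log(1/D)$ and $\varphi(y)=1/\ell_D$. Define
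$$
\mathcal A\varphi(y)=\int_{\mathbb R}\big[\varphi(F(y,w))-\varphi(y)\big]\,dw .
$$
Equation (9) gives
$$
F-z=(m-m_*)M^{-1}A_Tv+O(D^2).\tag{12}
$$
On $[-\ell_D,0]$, write $w=-\alpha\ell_D$. For fixed $\alpha\in(0,1)\setminus\{1/2\}$, equations (11) and (12) give
$$\|F-z\|\asymp D^{1+\min\{2\alpha,\,2-2\alpha\}}\qquad(D\to0).$$
The ratio $\varphi(F)/\varphi(y)$ lies in $[0,1]$. By dominated convergence, the contribution of this interval tends to
$$
\int_0^1\Big(\frac1{1+\min\{2\alpha,2-2\alpha\}}-1\Big)d\alpha=\log2-1 .
$$

At distance $u>0$ from that interval, (11) gives $m-m_*\ge e^{2u}/C$. Hence $\|F-z\|\asymp D$ by (12), and $\|F-y\|\le CDe^{-2u}$. The integrand is then $O(\ell_D^{-2}e^{-2u})$. It follows that
$$\mathcal A\varphi(y)\to-(1-\log2)\qquad(D\to0),$$
uniformly in $d$. Decrease $\delta$ so that $\mathcal A\varphi\le-1/4$ on $U$.

The process $\varphi(Z_s)$ is decreasing and changes only by jumps. The compensation formula for the Poisson process gives
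$$
\varphi(y)-\mathbb E_y\lim_{s\uparrow\zeta}\varphi(Z_s)=\mathbb E_y\int_0^\zeta-\mathcal A\varphi(Z_s)\,ds .
$$
Thus $\mathbb E_y\zeta\le4\varphi(y)<\infty$. It follows that $Z_s\to z$, so the left side equals $\varphi(y)$. Since $\|Z_s-z\|\le D$ throughout, the limit of $\mathcal A\varphi$ proves (2).

**Convergence of the count.** Fix $\varepsilon'>0$. Before time $\zeta-\varepsilon'/2$, the process stays a positive distance from $z$. By (10) and Theorem 1, the probability that $\tau_\eta/L<\zeta-\varepsilon'$ can be made arbitrarily small by taking $\eta$ small and then $\lambda$ small.

For each fixed $\eta$, we have $\|Z_s-z\|<\eta/2$ on an interval of positive length ending at $\zeta$. Apply parts 1 and 2 of Theorem 1 with a sufficiently small $\varepsilon$. With probability arbitrarily close to one, some $k\le\zeta L$ then satisfies $\|x_k-z_\lambda\|\le\eta$. The two bounds prove part 3. ∎
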